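\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{titlesec}

\titleformat{\section}[block]{\normalsize\bfseries}{\thesection}{1.0em}{}
\titleformat{\subsection}[runin]{\normalsize\bfseries}{\thesubsection}{0.5em}{}
\titleformat{\paragraph}[runin]{\normalsize\itshape}{\theparagraph}{0em}{}
\numberwithin{equation}{section}

\newcommand{\PAR}[1]{\subsection{#1.}}
\newcommand{\LK}{\ensuremath{\mathrm{LK}}}
\newcommand{\LKh}{\ensuremath{\mathrm{LK}^{\mathrm{h}}}}
\newcommand{\LKpp}{\ensuremath{\mathrm{LK}^{++}}}
\newcommand{\hc}[1]{\mathrm{c}_{#1}}
\newcommand{\hr}{\mathrm{hr}}
\newcommand{\To}{\Rightarrow}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\nm}[1]{\mathrm{#1}}
\newcommand{\gen}[1]{\langle #1\rangle}

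\begin{document}

\title{Unavoidable nesting of Henkin constants in \LKh}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Henkin rank of a valid sequent is the least depth to which Henkin constants must be nested in its \LKh-proofs, when arbitrary cuts and non-atomic axioms are allowed. In logic without equality and function symbols, the rank is at most two for quantifier depth two, but takes every value for quantifier depth three. In a suitable finite language with function symbols it has no computable bound, even for sequents with a single strong quantifier.
\end{abstract}

\section{Introduction}

The sequent calculus \LKh\ of Komara \cite{Komara}, which goes back to \cite{KV}, has Henkin constants in place of eigenvariables. As in Henkin's completeness proof \cite{Henkin}, the constants come in levels. Those of the first level are witnesses for formulas of the original language, those of the second level are witnesses for formulas mentioning the first level, and so on. The levels are there to keep the calculus correct, but they raise two questions of their own:
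\begin{quote}
How many levels does it take to prove a valid sequent if arbitrary cuts are allowed? Is the number bounded in terms of the quantifier depth of the sequent?
\end{quote}
\begin{quote}
Eliminating a Skolem function from a cut-free \LKh-proof at most doubles its length \cite[Thm.~8.2]{Komara}. How many levels does it cost? Is the number bounded by a computable function of the endsequent, if cuts may be introduced?
\end{quote}
We call the least number of levels the \emph{Henkin rank} of the sequent. It counts rounds of choices, where any number of witnesses, for formulas of any complexity, may be chosen in one round.

Related quantities occur in other calculi: the side-variable order of \LKpp\ \cite{AB,BG} and the degree of $\varepsilon$-terms \cite{MZ}. There they serve as a correctness condition or as an induction measure. We know of no lower bounds on them for proofs with arbitrary cuts.

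Two lines of earlier work come close. The first concerns Herbrand disjunctions, that is, proofs without quantified cuts. Buss and Pudl\'ak \cite{BP} show that the order in which witnesses have to be chosen can be arbitrarily complex, with no computable bound in terms of the formula. Je\v{z}il and Tsintsilidas \cite{JT} separate rounds from parallel choices in Student--Teacher games for bounded arithmetic, under a complexity assumption. Lower bounds on Herbrand disjunctions do not carry over to our setting, since cuts can replace an arbitrarily long chain of witnesses by two rounds.

The second line allows cuts but limits the number of variables. Monk \cite{Monk}, Maddux \cite{Maddux}, and Hirsch, Hodkinson and Maddux \cite{HHM} show that no fixed number of variables suffices to prove all valid three-variable formulas; the last paper separates all levels using one binary predicate. A Hilbert-style proof with $k$ variables gives Henkin rank at most $k$. But formulas of Henkin rank $1$ may already need arbitrarily many variables (Thm.~\ref{thm:var}). So a lower bound on the Henkin rank is a stronger statement than the same bound on the number of variables.

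In this paper we show that neither of the two bounds asked for exists. We work in logic without equality and admit axioms $A,\Gamma\To\Delta,A$ for all formulas $A$, which only strengthens the lower bounds. The results are these:
\begin{itemize}
\item
For every $n\ge4$ there is a valid sequent of quantifier depth three, without function symbols and of size polynomial in $n$, all of whose proofs have Henkin rank at least $n$ (Thm.~\ref{thm:lower}). It has a cut-free proof of Henkin rank at most $n+1$, and a proof of polynomial length with $9n+2$ strong quantifier inferences (Thm.~\ref{thm:upper}). So here cuts save at most one level, and the trivial bound on the rank by the number of strong inferences is optimal up to a constant factor.
\item
Without function symbols, every natural number is the Henkin rank of a sequent of quantifier depth three, whereas depth two gives rank at most $2$ (Thms.~\ref{thm:strict} and~\ref{thm:two}).
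\item
In one finite language with function symbols, the Henkin rank of sequents with a single strong quantifier has no computable bound (Thm.~\ref{thm:comp}). The one-step Skolemizations of the sequents used have rank $0$.
\end{itemize}

Section~\ref{sc:idea} explains the idea of the lower bound. Section~\ref{sc:rank} fixes the definitions, and Section~\ref{sc:tower} gives a semantics that is sound for proofs of bounded Henkin rank. The hard sequents are introduced in Section~\ref{sc:seq} and the lower bound is proved in Section~\ref{sc:lower}. Sections~\ref{sc:hier} and~\ref{sc:sk} contain the remaining results.

\section{How to hide a bit from the cut rule: motivation behind the lower bound}
\label{sc:idea}

Consider the sequent
\[
P_0(a),\ \forall x\exists y\,R(x,y),\ \forall x\forall y\bigwedge_{i<n}\bigl(P_i(x)\land R(x,y)\to P_{i+1}(y)\bigr)\ \To\ \exists x\,P_n(x).
\]
A cut-free proof follows $R$ for $n$ steps, and each witness has the preceding one in its index. With cuts on the formulas $\exists xP_i(x)$, every step starts afresh from the constant $\hc{\exists xP_i(x)}$, and two levels suffice. A lemma lets the proof forget how an element was found.

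Our sequents are built on a similar argument, the halving of paths known from Savitch's theorem \cite{Savitch}. Suppose that any two points have a midpoint and that every point carries a bit. Suppose further that points at distance at most $1$ carry the same bit, while two given points at distance $2^n$ do not. Halving $n$ times yields a contradiction. If the bit is given by a predicate, then the lemmas ``points at distance at most $2^k$ carry the same bit'' reduce the number of levels to three.

We therefore replace each point by a gadget of Cai, F\"urer and Immerman \cite{CFI} and let the bit be the parity of the gadget. To read the bit one needs $2n$ elements of the gadget. They can be chosen independently of each other, at the cost of one level. The obvious lemmas about the bit, however, contain a block of $2n$ quantifiers, and the Henkin constants of a block are nested in one another.

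The difficulty is to exclude all other lemmas. We have to give truth values to formulas of every complexity, and to provide $n-1$ levels of witnesses in which points with different bits stay apart. A proof may name all but one of the $2n$ elements and then ask for a last element giving the wrong parity. Hence the formulas true of a large tuple must reveal the bit. The formulas true of a single element must not reveal it, for otherwise the halving lemmas apply.

We pass from one extreme to the other gradually. Write the bits as signs $\pm1$. Every finite set of elements will carry an \emph{estimate} of the sum of its signs, which changes by at most $1$ when an element is added. Truth values may depend on the estimates, but not on the signs themselves. A proof can ask for witnesses with misleading estimates, but each level increases the error by at most $2$. After $n-1$ levels the estimate on $2n$ elements of equal sign still has that sign. This device is the new ingredient of the proof.

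\section{Henkin rank}
\label{sc:rank}

We use the terminology of \cite{Komara}. Terms and formulas are closed, while semiterms and semiformulas may have free variables. Constants are not counted among function symbols.

\PAR{Henkin constants}

Let $L$ be a first-order language. Put $C_0=\emptyset$, and let $C_{m+1}$ consist of $C_m$ and a constant $\hc{QxA}$ for each formula $QxA$ of $L\cup C_m$, where $Q\in\{\exists,\forall\}$. The formula is the \emph{index} of the constant. The \emph{rank} of the constant is the least $m$ such that it lies in $C_m$. An expression is \emph{pure} if it has no Henkin constants. The \emph{Henkin axioms} and the \emph{quantifier axioms} are, respectively,
\[
\exists xA\to A_x[\hc{\exists xA}],\quad A_x[\hc{\forall xA}]\to\forall xA
\qquad\text{and}\qquad
A_x[t]\to\exists xA,\quad \forall xA\to A_x[t].
\]

\PAR{The calculus}

The calculus \LKh\ has the usual invertible propositional rules, the cut rule, the \emph{weak} quantifier rules
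\[
\nm{L}\forall\ \frac{A_x[t],\forall xA,\Gamma\To\Delta}{\forall xA,\Gamma\To\Delta},
\qquad
\nm{R}\exists\ \frac{\Gamma\To\Delta,\exists xA,A_x[t]}{\Gamma\To\Delta,\exists xA},
\]
and the \emph{strong} quantifier rules
\[
\nm{L}\exists\ \frac{A_x[\hc{\exists xA}],\Gamma\To\Delta}{\exists xA,\Gamma\To\Delta},
\qquad
\nm{R}\forall\ \frac{\Gamma\To\Delta,A_x[\hc{\forall xA}]}{\Gamma\To\Delta,\forall xA}.
\]
The displayed constants \emph{belong} to these rules. There is no eigenvariable condition, so a formula may be added to all antecedents of a proof. The \emph{length} of a proof is the number of its sequents.

We depart from \cite{Komara} in one point: the formula $A$ in the axiom $A,\Gamma\To\Delta,A$ need not be atomic. Otherwise the mere derivation of $A\To A$ would use up levels. All our lower bounds hold a fortiori for atomic axioms.

\PAR{Definition}

The \emph{Henkin rank} of a proof is the least $m$ such that all its formulas are in $L\cup C_m$. For a valid pure sequent, $\hr(\Gamma\To\Delta)$ is the least Henkin rank of its proofs. It exists by completeness \cite[Thm.~4.7]{Komara}.

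An \emph{$m$-valuation} assigns truth values to the formulas of $L\cup C_m$ so that the propositional connectives are respected and all Henkin and quantifier axioms of this language are true.

\PAR{Lemma}
\label{lem:val}
{\itshape
A pure sequent with no proof of Henkin rank $\le m$ is false under some $m$-valuation.
}

\begin{proof}
Otherwise, by compactness, the sequent follows propositionally from finitely many Henkin and quantifier axioms of $L\cup C_m$. Each of them is derived from an axiom of the calculus by one quantifier rule and one implication rule, and so can be cut out.
\end{proof}

\PAR{Renaming}
\label{par:ren}

We need a simultaneous form of the deep replacement of \cite{Komara}. Let $*$ map constants to terms, possibly of another language, and extend it to expressions by replacing every constant by its image. Then $(A_x[t])^*\equiv A^*_x[t^*]$. Hence $*$ takes a proof $\pi$ to a proof, provided that $(\hc{QxA})^*\equiv\hc{QxA^*}$ for each constant belonging to a strong rule of $\pi$.

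\PAR{Lemma}
\label{lem:triv}
{\itshape
Let $L$ contain a constant. If a pure sequent has a proof with $l$ strong quantifier inferences, then its Henkin rank is at most $l$.
}

\begin{proof}
Let $*$ fix the constants of $L$. By recursion on rank, send $\hc{QxA}$ to $\hc{QxA^*}$ if it belongs to a strong rule of the proof, and to a fixed constant of $L$ otherwise. If an image has rank $r$, then there are $r$ constants belonging to strong rules, each occurring in the index of the next. They are distinct, so $r\le l$.
\end{proof}

\section{Towers}
\label{sc:tower}

In the following semantics a quantifier ranges over the ways of extending the parameters at hand within a family of structures. Non-standard semantics of this general kind are the usual tool for lower bounds on variables \cite{HHM}; compare also the urn models of \cite{Rantala}.

\PAR{Similarity}

Let $\KK$ be a family of $L$-structures, whose members may carry additional data. A \emph{similarity} on $\KK$ is an equivalence relation $\approx$ on pairs $(N,\vec p)$, where $\vec p$ is a finite tuple from $N\in\KK$. We require that whenever $(N,\vec p)\approx(N',\vec q)$, the tuples have the same length and
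\begin{itemize}
\item[(S1)] $\vec p$ and $\vec q$ satisfy the same atomic semiformulas;
\item[(S2)] $(N,t_1[\vec p],\dots,t_r[\vec p])\approx(N',t_1[\vec q],\dots,t_r[\vec q])$ for all $L$-semiterms $t_1,\dots,t_r$, where $r\ge0$.
\end{itemize}

\PAR{Forcing}

We define $N\Vdash A$ for $N\in\KK$ and formulas $A$ of $L$ with names for elements of $N$, by recursion on the number of logical symbols. An atomic formula is forced if it is true. The connectives are treated classically.

Given $QxA$, list the occurrences $\vec t$ of maximal (closed) terms in it. Write $A\equiv A^\circ[\vec t,x]$, where $A^\circ[\vec v,x]$ has a new variable in place of each occurrence, and let $\vec p$ be the values of $\vec t$ in $N$. Then
\begin{align*}
N\Vdash\exists xA&\iff N'\Vdash A^\circ[\vec q,e]\text{ for some }(N',\vec q)\approx(N,\vec p)\text{ and some }e\in N',\\
N\Vdash\forall xA&\iff N'\Vdash A^\circ[\vec q,e]\text{ for all }(N',\vec q)\approx(N,\vec p)\text{ and all }e\in N'.
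\end{align*}

\PAR{Forcing lemma}
\label{lem:force}
{\itshape
Forcing has the following properties.
\begin{enumerate}
\item[(a)] It is not affected by replacing a term with another term of the same value.
\item[(b)] If $(N,\vec p)\approx(N',\vec q)$ and $A[\vec v]$ is an $L$-semiformula, then $N\Vdash A[\vec p]$ iff $N'\Vdash A[\vec q]$.
\item[(c)] The formulas $A_x[t]\to\exists xA$ and $\forall xA\to A_x[t]$ are always forced.
\end{enumerate}
}

\begin{proof}
In (a) and (b) it suffices to consider atomic and quantifier formulas. Part (a) is then immediate. The atomic case of (b) is (S1). In the quantifier case the two formulas have the same $A^\circ$, and the values of their maximal terms are similar by (S2). For (c), take $(N',\vec q)=(N,\vec p)$, let $e$ be the value of $t$, and use (a).
\end{proof}

\PAR{Definition}

A \emph{tower of height $m$} is a chain $M_0\subseteq\dots\subseteq M_m=M$ of substructures of some $M\in\KK$ with the following property. If $i<m$, the tuple $\vec p$ is from $M_i$, $(M,\vec p)\approx(N,\vec q)$ and $e\in N$, then $(M,\vec p,e')\approx(N,\vec q,e)$ for some $e'\in M_{i+1}$.

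\PAR{Soundness theorem}
\label{thm:sound}
{\itshape
Let $M_0\subseteq\dots\subseteq M_m=M$ be a tower. Suppose that each member of $\Gamma$ is a pure formula $\forall x_1\dots\forall x_k\exists\vec y\,B$, with $k\le m$, $B$ quantifier-free and $\vec y$ possibly empty, such that $M\models\exists\vec y\,B[\vec p,\vec y]$ for all $\vec p$ from $M_k$. Then $\Gamma\To$ has no proof of Henkin rank $\le m$.
}

\begin{proof}
We first show:
\begin{quote}
$(\dagger)$\quad If $i<m$ and all names in $QxA$ are from $M_i$, then there is $e'\in M_{i+1}$ such that $M\Vdash QxA$ iff $M\Vdash A_x[e']$.
\end{quote}
If $\exists xA$ is not forced, then any $e'$ will do by Lemma~\ref{lem:force}(c). If it is forced, take $\vec p$, $N'$, $\vec q$ and $e$ as in the definition. The tuple $\vec p$ is from $M_i$, so $(M,\vec p,e')\approx(N',\vec q,e)$ for some $e'\in M_{i+1}$. Then $M\Vdash A_x[e']$ by (b) and (a). The universal case is dual.

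By recursion on rank, $(\dagger)$ gives each Henkin constant of rank $i\le m$ a value in $M_i$ such that its Henkin axiom is forced. For a vacuous quantifier the Henkin axiom is forced by (b), whatever the rank of the constant. The quantifier axioms are forced by (c). Hence every sequent in a proof of Henkin rank $\le m$, read as an implication, is forced in $M$.

If $\Gamma\To$ had such a proof, then some member $\forall x_1\dots\forall x_k\exists\vec y\,B$ of $\Gamma$ would not be forced. Applying $(\dagger)$ $k$ times, we get $\vec p$ from $M_k$ such that $\exists\vec y\,B[\vec p,\vec y]$ is not forced. By (c), no instance $B[\vec p,\vec q]$ is true in $M$, contrary to the assumption.
\end{proof}

\section{The hard sequents}
\label{sc:seq}

In this section and the next we fix $n\ge4$ and put $w=2n$ and $I=\{1,\dots,w\}$.

\PAR{Definition}

The language $L_n$ has constants $a_i,b_i$, unary predicates $P_i$ and binary predicates $T_i$ for $i\in I$, and further binary predicates $E,S,D_0,\dots,D_n$. The reader may think of $E$ as ``in the same gadget'' and of $D_k$ as ``at distance at most $2^k$''.

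We write $A\oplus B$ for $(A\land\lnot B)\lor(\lnot A\land B)$. Longer sums are bracketed along balanced trees and so have polynomial size. Put
\begin{align*}
\nm{Mid}[x,y,z]&\equiv\bigwedge_{k<n}\bigl(D_{k+1}(x,y)\to D_k(x,z)\land D_k(z,y)\bigr),
&\nm{Tr}[x,\vec u]&\equiv\bigwedge_{i\in I}\bigl(E(x,u_i)\land P_i(u_i)\bigr),\\
\nm{Col}[x,y,z]&\equiv E(x,z)\land\bigwedge_{i\in I}\bigl(P_i(y)\to P_i(z)\bigr),
&\nm{Odd}[\vec u]&\equiv\bigoplus_{i<j}S(u_i,u_j).
\end{align*}
Let $\nm{Univ}[x,y,z]$ be the conjunction of the following semiformulas, where $i,j\in I$ and $i\ne j$:
\begin{gather}
D_0(x,x),\qquad E(x,y)\land E(x,z)\to E(y,z),\qquad S(x,y)\to S(y,x),\label{u1}\\
D_0(x,y)\land E(x,z)\to D_0(z,y),\qquad D_0(x,y)\land E(y,z)\to D_0(x,z),\label{u2}\\
P_i(x)\land P_i(y)\land D_0(x,y)\to\lnot\bigoplus_{l\ne i}T_l(x,y),\label{u3}\\
\begin{split}
P_i(x)\land P_i(y)\land D_0(x,y)\land P_j(z)\land{}&(E(x,z)\lor E(y,z))\\
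&\to\lnot\bigl(S(x,z)\oplus S(y,z)\oplus T_j(x,y)\bigr),
\end{split}\label{u4}\\
D_n(a_1,b_1)\land\nm{Tr}[a_1,\vec a]\land\nm{Tr}[b_1,\vec b]\land\lnot\nm{Odd}[\vec a]\land\nm{Odd}[\vec b].\label{u5}
\end{gather}
The multiset $\Gamma_n$ consists of the three formulas
\[
\forall x\forall y\exists z\,\nm{Mid},\qquad\forall x\forall y\exists z\,\nm{Col},\qquad\forall x\forall y\forall z\,\nm{Univ}.
\]

\PAR{Parity lemma}
\label{lem:par}
{\itshape
For any terms $p,q,\vec u,\vec v$, the sequent
\[
D_0(p,q),\ \nm{Tr}[p,\vec u],\ \nm{Tr}[q,\vec v],\ \nm{Odd}[\vec v]\ \To\ \nm{Odd}[\vec u]
\]
follows from the instances of $\nm{Univ}$ at these terms by a propositional proof with cuts of length polynomial in $n$.
}

\begin{proof}
From \eqref{u1} and \eqref{u2} we get $D_0(u_i,v_i)$, $E(u_i,u_j)$ and $E(v_j,v_i)$. Read truth values in $\Ftwo$. For $i<j$, the instances of \eqref{u4} at $(u_i,v_i,u_j)$ and at $(u_j,v_j,v_i)$ give
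\[
S(u_i,u_j)+S(v_i,u_j)=T_j(u_i,v_i),\qquad S(u_j,v_i)+S(v_j,v_i)=T_i(u_j,v_j).
\]
Add all these equations. Since $S$ is symmetric, the left sides sum to $\nm{Odd}[\vec u]+\nm{Odd}[\vec v]$. The right sides sum to $\sum_i\sum_{j\ne i}T_j(u_i,v_i)$, which is $0$ by \eqref{u3}.

It is well known that such computations have short proofs with cuts (cf.\ \cite{Urquhart}). Fix a balanced tree whose leaves are the atoms involved. For a set $U$ of atoms, let $[U]$ be the sum along this tree with $\bot$ at the leaves outside $U$. The equivalence of $[U]\oplus[V]$ and $[U\triangle V]$ is proved from the leaves to the root, using one instance of a fixed tautology at each inner node. With these equivalences, each of our sums is brought to the form $[U]$, and the $O(w^2)$ equations are added one at a time.
\end{proof}

\PAR{Theorem \textnormal{(Upper bounds)}}
\label{thm:upper}
{\itshape
The sequent $\Gamma_n\To$ has
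\begin{enumerate}
\item[(a)] a cut-free proof of Henkin rank at most $n+1$ with atomic axioms;
\item[(b)] a proof of length polynomial in $n$ with $9n+2$ strong quantifier inferences.
\end{enumerate}
}

\begin{proof}
(a) Put $p_0\equiv a_1$ and $p_{2^n}\equiv b_1$. If $0<t<2^n$ and $t$ is an odd multiple of $2^k$, let $p_t$ and $u_{t,i}$ be the Henkin constants of
\[
\exists z\,\nm{Mid}[p_{t-2^k},p_{t+2^k},z]\qquad\text{and}\qquad\exists z\,\nm{Col}[p_t,a_i,z],
\]
respectively. Their ranks are at most $n-k$ and $n-k+1$. Working upwards with $\nm{L}\forall$ and $\nm{L}\exists$, put into the antecedent the instances of $\nm{Mid}$ and $\nm{Col}$ that these constants witness. Then add all instances of $\nm{Univ}$ at these constants and those of $L_n$.

The instances imply propositionally $D_k(p_t,p_{t+2^k})$ for all multiples $t<2^n$ of $2^k$, by downward induction on $k$. They also imply $\nm{Tr}[p_t,\vec u_t]$, where $\vec u_0\equiv\vec a$ and $\vec u_{2^n}\equiv\vec b$. By the parity lemma and \eqref{u5} they are propositionally inconsistent. A cut-free propositional proof completes the derivation.

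(b) Put $\nm{Even}[x]\equiv\exists\vec u\,(\nm{Tr}[x,\vec u]\land\lnot\nm{Odd}[\vec u])$ and
\[
F_k\equiv\forall x\forall y\,\bigl(D_k(x,y)\land\nm{Even}[x]\to\nm{Even}[y]\bigr).
\]
To prove $\Gamma_n\To F_0$, introduce constants $p,q$ for $x,y$, witnesses $\vec u$ for $\nm{Even}[p]$, and witnesses $v_i$ for $\exists z\,\nm{Col}[q,a_i,z]$. Then apply the parity lemma. This takes $2w+2$ strong inferences.

The sequent $F_k,\Gamma_n\To F_{k+1}$ takes three strong inferences, for $x$, $y$ and a midpoint. Finally, $F_n$ and \eqref{u5} give $\nm{Even}[b_1]$. After $w$ more strong inferences, the parity lemma with $p\equiv q\equiv b_1$ and $\vec v\equiv\vec b$ proves $F_n,\Gamma_n\To$. Cuts on $F_0,\dots,F_n$ join these proofs, and $3w+3n+2=9n+2$.
\end{proof}

\section{The lower bound}
\label{sc:lower}

We build a tower of height $n-1$ for $\Gamma_n$.

\PAR{Notation}

For $v\in\Ftwo^I$, let $\Sigma v$ be the sum of its coordinates. Let $\GG$ be the additive group of symmetric $I\times I$ matrices over $\Ftwo$ with zero diagonal. For $g\in\GG$, let $g_i$ be its $i$-th row, and let $\partial g\in\Ftwo^I$ be the vector of its row sums. Then $\Sigma\partial g=0$. Conversely:
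\begin{quote}
$(\ddagger)$\quad If $\Sigma v=0$, then $v=\partial g$ for some $g\in\GG$ such that $g_i=0$ whenever $v_i=0$.
\end{quote}
Indeed, take the adjacency matrix of a perfect matching on the support of $v$.

\PAR{Configurations}

A \emph{configuration} is a countable set $X$, containing the $2w$ constants of $L_n$, together with the following data.
\begin{itemize}
\item A pseudometric $d$ with values in $\Nat$. The classes of elements at distance $0$ are called \emph{sites}. Two elements are \emph{close} if their distance is at most $1$.
\item For each $x$, a \emph{column} $\iota(x)\in I$ and a \emph{label} $\alpha(x)\in\Ftwo^I$ with $\alpha(x)_{\iota(x)}=0$.
\item For close $x,y$, a \emph{twist} $g(x,y)=g(y,x)\in\GG$. It depends only on the sites of $x$ and $y$, and it is $0$ if they coincide.
\item For each $x$, a \emph{charge} $\gamma(x)\in\Ftwo^I$. The \emph{sign} of $x$ is $s(x)=(-1)^{\Sigma\gamma(x)}$, and $s(U)=\sum_{x\in U}s(x)$ for finite $U$.
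\item For each finite $U\subseteq X$, an \emph{estimate} $\lambda(U)\in\mathbb{Z}$.
\end{itemize}
We require:
\begin{itemize}
\item[(C1)] $\gamma(x)_{\iota(x)}=\Sigma\alpha(x)$;
\item[(C2)] $\gamma(x)+\gamma(y)=\partial g(x,y)$ for close $x,y$;
\item[(C3)] $|\lambda(U)-\lambda(V)|\le|U\triangle V|$;
\item[(C4)] $|\lambda(U)-s(U)|<w$.
\end{itemize}
Every subset containing the constants is again a configuration, and we say that $X$ \emph{extends} it. The \emph{components} of $X$ are the classes of the equivalence relation generated by closeness. By (C2), charges are constant on sites and signs are constant on components.

Let $h\colon X\to\GG$ be constant on sites. \emph{Regauging} by $h$ adds $h(x)_{\iota(x)}$ to $\alpha(x)$, adds $h(x)+h(y)$ to $g(x,y)$, and adds $\partial h(x)$ to $\gamma(x)$. The result is a configuration with the same signs.

\PAR{Configurations as structures}
\label{par:str}

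We make a configuration into an $L_n$-structure. The constants denote themselves. The predicates $P_i(x)$, $E(x,y)$ and $D_k(x,y)$ mean $\iota(x)=i$, $d(x,y)=0$ and $d(x,y)\le2^k$, respectively. For close $x,y$ we put, with truth values in $\Ftwo$,
\begin{align*}
S(x,y)&=\alpha(x)_j+\alpha(y)_i+g(x,y)_{ij}&&\text{if }\iota(x)=i\text{ and }\iota(y)=j,\\
T_j(x,y)&=\alpha(x)_j+\alpha(y)_j+g(x,y)_{ij}&&\text{if }\iota(x)=\iota(y)=i.
\end{align*}
In all other cases $S$ and $T_j$ are false. Regauging adds each of $h(x)_{ij}$ and $h(y)_{ij}$ twice to these sums, so it does not change the structure.

Every configuration satisfies the universal closures of \eqref{u1}--\eqref{u4}. This is clear for \eqref{u1} and \eqref{u2}. In \eqref{u3} we have $T_i(x,y)=0$, and by (C1) and (C2)
\[
\sum_{l\in I}T_l(x,y)=\gamma(x)_i+\gamma(y)_i+(\partial g(x,y))_i=0.
\]
In \eqref{u4}, one of $g(x,z)$ and $g(y,z)$ is $0$ and the other is $g(x,y)$. Hence $S(x,z)+S(y,z)=T_j(x,y)$.

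Let $\KK$ be the family of configurations. Write $\gen{\vec x}$ for the set consisting of the constants and the entries of $\vec x$. We put $(X,\vec x)\approx(Y,\vec y)$ if there is a bijection $\gen{\vec x}\to\gen{\vec y}$ that fixes the constants, takes $\vec x$ to $\vec y$, and, after some regauging of $Y$, preserves $d$, $\iota$, $\alpha$, $g$ and $\lambda$. \emph{It need not preserve charges or signs.}

Regaugings form a group, and a regauging of $\gen{\vec y}$ extends to $Y$. So $\approx$ is an equivalence relation. It satisfies (S1) because the predicates do not refer to charges, and (S2) by restriction of the bijection.

\PAR{Definition}

A configuration $X$ has \emph{gap} $\delta$ if elements of different signs are at distance at least $\delta$. It has \emph{error} $\varepsilon$ if $|\lambda(U)-s(U)|\le\varepsilon$ for all finite $U$.

A configuration $Z\cup\{e\}$, with $Z\subseteq X$ finite and $e\notin X$, is \emph{good for $X$} if
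\begin{itemize}
\item all its data on $Z$, including charges, are those of $X$;
\item $e$ has the sign of some element of $Z$ nearest to $e$.
\end{itemize}
If $X$ has error $\varepsilon$, then comparing $U$ with $U\setminus\{e\}$ and using (C3) gives
\begin{equation}
|\lambda(U)-s(U)|\le\varepsilon+2\qquad\text{for all }U\subseteq Z\cup\{e\}.\label{eq:err}
\end{equation}

\PAR{Adjustment lemma}
\label{lem:adj}
{\itshape
Let $X$ have gap $\delta>2$ and error $\varepsilon<w-2$. Let $(X,\vec x)\approx(Y,\vec y)$ and $e\in Y\setminus\gen{\vec y}$. Then $(Y,\vec y,e)\approx(Y',\vec x,e')$ for some configuration $Y'=\gen{\vec x}\cup\{e'\}$ that is good for $X$.
}

\begin{proof}
Put $Z=\gen{\vec x}$. After restricting, regauging and renaming, we may assume that $Y=Z\cup\{e\}$ with $e\notin X$, and that $X$ and $Y$ have the same data on $Z$ except for the charges. Write $\gamma,s$ for the charges and signs of $X$, and $\gamma',s'$ for those of $Y$. Choose $z_0\in Z$ nearest to $e$ and put $s(e)=s(z_0)$.

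We first correct the signs. If $z\in Z$ is close to $e$, then $d(z_0,z)\le2<\delta$, so $s(z)=s(e)$. Hence $s$, like $s'$, is constant on the components of $Y$. Let $K$ be a component on which $s$ and $s'$ differ.

We claim that some column does not occur in $K$. Otherwise $K$ has a subset $U$ of $w$ elements, and $|s(U)-s'(U)|=2w$. But $|\lambda(U)-s'(U)|<w$ by (C4) for $Y$, and $|\lambda(U)-s(U)|\le\varepsilon+2<w$ by the argument for \eqref{eq:err}. This is a contradiction.

Add the unit vector of a missing column to all charges $\gamma'$ on $K$. This preserves (C1) and (C2) and reverses the sign of $K$. After doing so for every such component we have $s'=s$ on $Y$, and (C4) holds by \eqref{eq:err}.

We now correct the charges. Let $K$ be a component of the configuration $Z$. By (C2), $\gamma+\gamma'$ has a constant value $v$ on $K$. By (C1), $v_i=0$ for each column $i$ occurring in $K$. As the signs agree, $\Sigma v=0$. By $(\ddagger)$ there is $h_K\in\GG$ with $\partial h_K=v$ whose $i$-th row is zero for each column $i$ occurring in $K$.

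Regauge $Y$ by the function that is $h_K$ on the sites meeting $K$, and $0$ on the site of $e$ if that site does not meet $Z$. The labels on $Z$ do not change, because the relevant rows are zero. The twists on $Z$ do not change, because close elements of $Z$ lie in one component. The charges on $Z$ become $\gamma$. So the resulting configuration is good for $X$. We have only changed charges and regauged, and neither affects $\approx$.
\end{proof}

\PAR{Amalgamation lemma}
\label{lem:amal}
{\itshape
Let $X$ have gap $\delta>2$ and error $\varepsilon<w-2$. Then $X$ has an extension $X'$ with gap $\delta/2$ and error $\varepsilon+2$ such that, whenever $(X,\vec x)\approx(Y,\vec y)$ and $e\in Y$, we have $(X',\vec x,e')\approx(Y,\vec y,e)$ for some $e'\in X'$.
}

\begin{proof}
Up to the name of the new element, only countably many configurations are good for $X$. Take one copy $Y_e=Z_e\cup\{e\}$ of each, with distinct new elements $e$, and let $X'$ be their union with $X$. It suffices to make $X'$ into a configuration that has the stated gap and error and extends $X$ and all $Y_e$. The last assertion is then trivial for $e\in\gen{\vec y}$, and otherwise follows from the adjustment lemma.

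\emph{Distances.} We use the shortest-path pseudometric, which extends the given ones. For $u\in X$ and distinct new elements $e,f$,
\[
d(e,u)=\min_{z\in Z_e}\bigl(d(e,z)+d(z,u)\bigr),\qquad d(e,f)=\min_{u\in X}\bigl(d(e,u)+d(u,f)\bigr).
\]

\emph{Columns, labels, charges and twists.} The first three are inherited, and so is (C1). If a new element $e$ is at distance $0$ from $X$, then its site meets $Z_e$, and its charge and twists in $Y_e$ are those of that site in $X$. Otherwise $\{e\}$ is a new site, and the formulas for $d$ show that every site at distance $1$ from it meets $Z_e$. So a pair of sites at distance $1$ either is a pair of sites of $X$, or consists of a new site $\{e\}$ and another site of $Y_e$. We take its twist from $X$ or from $Y_e$, respectively. Then (C2) holds.

\emph{The gap.} Let $z\in Z_e$ be nearest to $e$ with $s(z)=s(e)$. It is also nearest to $e$ in $X$. If $u\in X$ and $s(u)\ne s(e)$, then
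\[
\delta\le d(z,u)\le d(z,e)+d(e,u)\le2d(e,u).
\]
If two new elements $e,f$ have different signs, then each $u\in X$ differs in sign from one of them. Hence $d(e,f)\ge\delta/2$ as well.

\emph{Estimates.} So far $\lambda$ is defined on the family $\mathcal D$ of finite sets contained in $X$ or in some $Y_e$. It satisfies (C3) there. Indeed, if $U,V\in\mathcal D$ share a new element, then they lie in the same $Y_e$. If they do not, then passing through $U\cap X$ and $V\cap X$ gives
\[
|\lambda(U)-\lambda(V)|\le|U\setminus X|+|(U\triangle V)\cap X|+|V\setminus X|=|U\triangle V|.
\]
McShane's formula \cite{McShane}
\[
\mu(U)=\min_{V\in\mathcal D}\bigl(\lambda(V)+|U\triangle V|\bigr)
\]
extends $\lambda$ to all finite subsets of $X'$ and satisfies (C3). The minimum exists because it is taken over integers $\ge\lambda(\emptyset)-|U|$. Finally put
\[
\lambda(U)=\max\bigl(s(U)-\varepsilon-2,\ \min(\mu(U),\ s(U)+\varepsilon+2)\bigr).
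\]
By \eqref{eq:err} this changes no value on $\mathcal D$. The function $s$ satisfies the inequality (C3), and that inequality is preserved by maxima and minima. So (C3) holds. The error is $\varepsilon+2<w$, which gives (C4).
\end{proof}

\PAR{Witness lemma}
\label{lem:wit}
{\itshape
Let $X$ have gap $\delta>2$ and let $x,y\in X$. Then some extension of $X$ has an element $z$ with $\nm{Col}[x,y,z]$, and some extension has an element $z$ with $\nm{Mid}[x,y,z]$.
}

\begin{proof}
Whenever we add an element $z$, we put $\lambda(U\cup\{z\})=\lambda(U)+s(z)$ for finite $U\subseteq X$. This preserves (C3) and (C4).

For $\nm{Col}$, add $z$ to the site of $x$, with charge $\gamma(x)$ and column $i=\iota(y)$. Give it any label with $\alpha(z)_i=0$ and $\Sigma\alpha(z)=\gamma(x)_i$.

For $\nm{Mid}$, let $l=d(x,y)$. If $l\le1$, take $z=x$. Otherwise add a new site $\{z\}$ with
\[
d(z,u)=\min\bigl(\lfloor l/2\rfloor+d(x,u),\ \lceil l/2\rceil+d(y,u)\bigr),
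\]
and give $z$ the column, label and charge of $x$. Only the sites of $x$ and $y$ can be close to $z$. If $x$ is close to $z$, put $g(x,z)=0$. If $y$ is close to $z$, then $l=2<\delta$, so $s(x)=s(y)$, and $(\ddagger)$ provides $g(z,y)$ with $\partial g(z,y)=\gamma(x)+\gamma(y)$. Since $l\le2^{k+1}$ implies $\lceil l/2\rceil\le2^k$, we have $\nm{Mid}[x,y,z]$.
\end{proof}

\PAR{Theorem \textnormal{(Lower bound)}}
\label{thm:lower}
{\itshape
For $n\ge4$, every \LKh-proof of $\Gamma_n\To$ has Henkin rank at least $n$.
}

\begin{proof}
Let $X_0$ consist of two sites $\{a_1,\dots,a_w\}$ and $\{b_1,\dots,b_w\}$ at distance $2^n$, with $\iota(a_i)=\iota(b_i)=i$. The label of $b_1$ is the second unit vector, and all other labels are $0$. The first site has charge $0$, and the second has the first unit vector as its charge. Put $\lambda=s$.

This is a configuration with gap $2^n$ and error $0$. Among the atoms $S(a_i,a_j)$ and $S(b_i,b_j)$ with $i<j$, only $S(b_1,b_2)$ is true. Hence \eqref{u5} holds.

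For $k\le n-2$ we have $2^{n-k}>2$ and $2k<w-2$. So the amalgamation lemma yields
\[
X_0\subseteq X_1\subseteq\dots\subseteq X_{n-1},
\]
where $X_k$ has gap $2^{n-k}$ and error $2k$. This is a tower of height $n-1$, because $(X_k,\vec x)\approx(X_{n-1},\vec x)$ for $\vec x$ from $X_k$.

By Par.~\ref{par:str}, the formula $\forall x\forall y\forall z\,\nm{Univ}$ is true in $X_{n-1}$. By the witness lemma and the tower property,
\begin{equation}
\text{if $k\le n-2$ and $x,y\in X_k$, then $\exists z\,\nm{Mid}[x,y,z]$ and $\exists z\,\nm{Col}[x,y,z]$ are true in $X_{n-1}$.}\label{eq:wit}
\end{equation}
Since $n\ge4$, this covers $k=2$, and the height is at least $3$. By Theorem~\ref{thm:sound} there is no proof of Henkin rank $\le n-1$.
\end{proof}

\paragraph{Remark.}
The bound is not peculiar to our setting. Further symbols in cut-formulas do not help: interpret new predicates as empty, and give new constants and functions the value $a_1$. Equality does not help: $\approx$ respects identity, and the equality axioms for $L_n$ can be written as universal formulas with three variables. Finally, the renaming in Lemma~\ref{lem:triv} applies equally to eigenvariables. Hence every regular \LK-proof and every \LKpp-proof of $\Gamma_n\To$, with any cuts, has $n$ eigenvariables each of which occurs in the principal formula of the next.

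\section{The hierarchy of Henkin ranks}
\label{sc:hier}

\PAR{Theorem \textnormal{(Strictness)}}
\label{thm:strict}
{\itshape
For every $m\ge0$ there is a valid pure sequent of quantifier depth three, without function symbols, whose Henkin rank is exactly $m$.
}

\begin{proof}
Take $n\ge\max(m,4)$ and consider the constants $p_t,u_{t,i}$ with $0<t<2^n$ from the proof of Theorem~\ref{thm:upper}(a). Let $L^k$ be $L_n$ together with those of them that have rank $\le k$, now regarded as ordinary constants. Let $\Gamma^k$ be $\Gamma_n$ together with the instances of $\nm{Mid}$ and $\nm{Col}$ that these constants witness. Put $r_k=\hr(\Gamma^k\To)$, computed over $L^k$.

Then $r_0\ge n$ by Theorem~\ref{thm:lower}, and $r_{n+1}=0$ by the proof of Theorem~\ref{thm:upper}(a). It suffices to show $r_k\le r_{k+1}+1$, for then the numbers $r_k$ take every value between $0$ and $n$.

Take a proof of $\Gamma^{k+1}\To$ of Henkin rank $r_{k+1}$. Each constant $p\in L^{k+1}\setminus L^k$ comes with a formula $B[p]$ in $\Gamma^{k+1}$, where $\exists zB[z]$ is an $L^k$-formula. Let $*$ fix the constants of $L^k$, send each such $p$ to $\hc{\exists zB}$, and send each Henkin constant $\hc{QxA}$ to $\hc{QxA^*}$. This raises ranks by at most $1$. By Par.~\ref{par:ren} we get a proof over $L^k$ whose endsequent has $\Gamma^k$ and the formulas $B[\hc{\exists zB}]$ in the antecedent. After weakening, each of the latter is removed by one $\nm{L}\exists$ and two $\nm{L}\forall$ inferences.
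\end{proof}

\PAR{Theorem \textnormal{(Quantifier depth two)}}
\label{thm:two}
{\itshape
A valid pure sequent of quantifier depth at most two, without function symbols, has Henkin rank at most $2$.
}

\begin{proof}
We adapt the usual construction of models for two-variable logic (cf.\ \cite{GKV}). Let $L$ be the finite language of the sequent. By Lemma~\ref{lem:val} it suffices to turn a $2$-valuation $v$ falsifying the sequent into a structure falsifying it.

Let $\Phi$ consist of the atomic $L$-semiformulas with no variable other than $x$, and of the subsemiformulas $QyB$ of the sequent with $B$ quantifier-free. The latter have at most one free variable, which we rename to $x$, a variable not otherwise used. The \emph{type} of a term $t$ of $L\cup C_2$ is the set of $A\in\Phi$ such that $A_x[t]$ is true under $v$. If $\tau$ is the type of a term, then the pure formula ``some $x$ has type $\tau$'' is true under $v$. Its Henkin constant $r_\tau$ has rank $1$ and type $\tau$.

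We build a structure $N$ in which each element $p$ is assigned the type $\tau(p)$ of some term. Say that a pair of elements \emph{copies} a pair of terms if it satisfies exactly those atomic $L$-semiformulas that $v$ makes true of the terms. Start with the constants of $L$, with their own types, and one further element of each type.

For each non-constant element $p$ and each $QyB\in\Phi$, let $c$ be the Henkin constant of $QyB[r_{\tau(p)},y]$; its rank is at most $2$. Add a new element $q$ with the type of $c$, and let $(p,q)$ copy $(r_{\tau(p)},c)$. Repeat this for the added elements, and so on. Let every remaining pair $(p,q)$ of distinct non-constant elements copy $(r_{\tau(p)},r_{\tau(q)})$.

These stipulations are consistent, since atoms with at most one non-constant element are decided by types. All atoms not yet decided are false. Every pair of elements, including those with equal entries or with constants, now copies a pair of terms of the same types.

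We claim that $A\in\Phi$ holds of $p$ in $N$ iff $A\in\tau(p)$. This is clear for atomic $A$. Let $A\equiv\exists yB$; the universal case is dual. If $B[p,q]$ holds, then $A\in\tau(p)$ by the quantifier axiom for the copied pair. Conversely, let $A\in\tau(p)$. If $p$ is not a constant, a witness has been added. If $p$ is a constant, any element with the type of $\hc{\exists yB[p,y]}$ is a witness.

Finally, each outermost quantifier of the sequent is applied to a propositional combination of members of $\Phi$, up to the name of the variable. The types of elements are exactly the types of terms. By the Henkin and quantifier axioms, the quantified formula has the same truth value in $N$ as under $v$. So $N$ falsifies the sequent.
\end{proof}

\PAR{Proofs with finitely many variables}

Consider the Hilbert-style calculus for pure semiformulas whose axioms are the tautologies and the quantifier axioms with substitutable semiterms. Its rules are modus ponens, the rule from $G\to B$ to $G\to\forall xB$, where $x$ is not free in $G$, and the dual rule for $\exists$. A \emph{$k$-variable proof} uses at most $k$ variables, free or bound.

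\PAR{Theorem}
\label{thm:var}
{\itshape
Let $k\ge1$.
\begin{enumerate}
\item[(a)] A formula with a $k$-variable proof has Henkin rank at most $k$.
\item[(b)] Some valid three-variable formula of Henkin rank at most $1$ has no $k$-variable proof.
\end{enumerate}
}

\begin{proof}
(a) By Lemma~\ref{lem:val} it suffices to show that all closed instances of all lines are true under any $k$-valuation. Only the quantifier rules need an argument. The semiformula $G\to\forall xB$ has at most $k-1$ free variables. If one of its instances is false, then so is its universal closure. By the Henkin axioms, it then has a false instance with constants of rank $\le k-1$. One more Henkin axiom gives a false instance of $G\to B$. The other rule is dual.

(b) This is the familiar use of Ramsey's theorem, due in essence to Monk. Choose $l$ so that every $k$-colouring of the pairs from $l$ points has a monochromatic triangle. Let $\Delta$ consist of the following formulas, for distinct $i,j\le l$ and $c\le k$:
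\[
\exists xV_i(x),\quad
\forall x\forall y\Bigl(V_i(x)\land V_j(y)\to\bigvee_{c'\le k}R_{c'}(x,y)\Bigr),\quad
\forall x\forall y\forall z\,\lnot\bigl(R_c(x,y)\land R_c(y,z)\land R_c(x,z)\bigr).
\]
The constants $\hc{\exists xV_i(x)}$ suffice to prove $\lnot\bigwedge\Delta$.

Let $\KK$ consist of the finite structures partitioned by the $V_i$, with empty parts allowed, in which exactly the pairs from different parts are coloured. We require that each such pair has one colour, symmetrically, and that there is no monochromatic triangle. Let $\approx$ be isomorphism of tuples. Unfolding the definition shows that every member of $\Delta$ is forced.

We claim that every line of a $k$-variable proof is forced under every assignment in every member of $\KK$; this excludes a proof of $\lnot\bigwedge\Delta$. Again only the quantifier rules matter. Suppose that $G\to\forall xB$ is not forced at $\vec p$, a tuple of length at most $k-1$. Then $B$ is not forced at some $e$ over a copy of the part of $\vec p$ occurring in $\forall xB$. Identify the copy with that part. If $e$ is not one of its entries, add $e$ as a new point to the structure on $\vec p$, and give each missing pair a colour not yet used at $e$. The result lies in $\KK$, and by Lemma~\ref{lem:force}(b) it does not force $G\to B$ at $\vec p,e$.
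\end{proof}

\section{The cost of eliminating a Skolem function}
\label{sc:sk}

We now describe all $\Gamma_n$ in one finite language by means of a satisfaction predicate, as in Kleene \cite{Kleene}.

\PAR{Coding}

We use the following standard fact \cite{Smullyan,Lloyd}. For finitely many recursively enumerable relations on $\Nat$, there is a finite set $H$ of universal Horn formulas without equality, in a language with $0$, successor and predicate symbols, with two properties. First, $H$ has a model on $\Nat$, with the standard $0$ and successor, in which designated predicates denote the given relations. Second, every atomic formula true in this model follows from $H$.

Enumerate effectively the constants $k_0,k_1,\dots$ and the predicates $R_0,R_1,\dots$ of all the languages $L_n$. We treat $P_i$ as binary, with an idle second argument, and write $P_i(t,t)$ for $P_i(t)$. Code by numbers the quantifier-free semiformulas in $x,y,z$, written with $\lnot$ and $\land$. Let $\varphi_e$ be the $e$-th partial computable function and put $\psi(e)=\varphi_e(e)+5$. Let $\kappa$ be a new unary function symbol. Choose $H$ for these relations:
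\begin{itemize}
\item $\nm{Neg}(m,m')$ and $\nm{And}(m,m',m'')$: the number $m$ codes the negation of the semiformula coded by $m'$, or the conjunction of those coded by $m'$ and $m''$.
\item $\nm{At}_{r,t}(m,p,i,j)$, for each $r$ among $x,y,z,\kappa(i)$ and each $t$ among $x,y,z,\kappa(j)$: the number $m$ codes $R_p(r,t)$, with $\kappa(i),\kappa(j)$ read as $k_i,k_j$.
\item $\nm{All}(e,m)$: the value $n=\psi(e)$ is defined, and $m$ codes $\nm{Univ}$ for this $n$.
\item $\nm{Ex}(e,m)$: the value $n=\psi(e)$ is defined, and $m$ codes $\nm{Mid}$ or $\nm{Col}$ for this $n$.
\end{itemize}
Add two predicates $\nm{Rel}$ and $\nm{Sat}$, and write $\bar e$ for the numeral of $e$. Let $\Theta_e$ consist of $H$, the universal closures of
\begin{align*}
\nm{At}_{r,t}(m,p,i,j)&\to\bigl(\nm{Sat}(m,x,y,z)\leftrightarrow\nm{Rel}(p,r,t)\bigr),\\
\nm{Neg}(m,m')&\to\bigl(\nm{Sat}(m,x,y,z)\leftrightarrow\lnot\nm{Sat}(m',x,y,z)\bigr),\\
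\nm{And}(m,m',m'')&\to\bigl(\nm{Sat}(m,x,y,z)\leftrightarrow\nm{Sat}(m',x,y,z)\land\nm{Sat}(m'',x,y,z)\bigr),\\
\nm{All}(\bar e,m)&\to\nm{Sat}(m,x,y,z),
\end{align*}
and the formula
\begin{equation}
\forall m\forall x\forall y\exists z\,\bigl(\nm{Ex}(\bar e,m)\to\nm{Sat}(m,x,y,z)\bigr).\label{eq:ex}
\end{equation}
The sequents $\Theta_e\To$ differ only in the numeral $\bar e$. Their only strong quantifier is the $\exists z$ in \eqref{eq:ex}.

\PAR{Theorem \textnormal{(No computable bound)}}
\label{thm:comp}
{\itshape
For every total computable function $F$ there is $e$ such that $\Theta_e\To$ is valid and $\hr(\Theta_e\To)>F(e)$.
}

\begin{proof}
Let $q$ be the largest number of quantifiers in a member of $\Theta_e$; it does not depend on $e$. Take for $e$ an index of the function $F+q$, and put $n=\psi(e)=F(e)+q+5$.

In a model of $\Theta_e$, interpret $R_p$ by $\nm{Rel}(\bar p,\cdot,\cdot)$ and $k_i$ by $\kappa(\bar\imath)$. By induction on the semiformula coded by $m$, it is expressed by $\nm{Sat}(\bar m,x,y,z)$. We would thus get a model of $\Gamma_n$. So $\Theta_e\To$ is valid by Theorem~\ref{thm:upper}.

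Let $X$ be a configuration for this $n$. Let the predicates outside $L_n$ be empty in $X$, and let the constants outside $L_n$ denote $a_1$. Define a structure $X^+$ on $\Nat\times X$ as follows. The constant $0$ denotes $(0,a_1)$, the successor of $(m,x)$ is $(m+1,x)$, and $\kappa(m,x)=(0,k_m)$. The predicates of $H$ are evaluated at the first coordinates, in the model on $\Nat$. The predicates $\nm{Rel}$ and $\nm{Sat}$ take the first coordinate of their first argument and the second coordinates of the others, and have their intended meaning in $X$. On numbers that are not codes, $\nm{Sat}$ is false.

Call two tuples similar if their first coordinates are equal and their second coordinates are similar in the sense of Par.~\ref{par:str}. The second coordinate of the value of a semiterm is an entry of the tuple or a constant, and which one it is depends only on the first coordinates. For a fixed first argument, $\nm{Rel}$ and $\nm{Sat}$ express quantifier-free properties in $X$. Hence (S1) and (S2) hold.

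The tower from the proof of Theorem~\ref{thm:lower} gives a tower $X_0^+\subseteq\dots\subseteq X_{n-1}^+$, since the first coordinate of a new element can simply be copied. The universal members of $\Theta_e$ are true in $X_{n-1}^+$ by construction. As $n\ge5$, we may use \eqref{eq:wit} with $k=3$. It shows that \eqref{eq:ex} has witnesses for all arguments from $X_3^+$. Since $q\le n-1$, Theorem~\ref{thm:sound} gives $\hr(\Theta_e\To)\ge n>F(e)$.
\end{proof}

\paragraph{Remark.}
Skolemize \eqref{eq:ex} with a ternary function. If $\Theta_e\To$ is valid, then by Herbrand's theorem the Skolemized sequent has a cut-free proof with no Henkin constants. Komara's elimination theorem removes the function and at most doubles the length. By Theorem~\ref{thm:comp}, the nesting that this creates cannot be brought below a computable function of the endsequent, whatever cuts are introduced and however long the proof becomes.

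\section{Conclusion}

We have shown that the levels of Henkin constants are a resource which the cut rule cannot replace. For \LKh\ with non-atomic axioms, in logic without equality:
\begin{itemize}
\item Without function symbols, two levels suffice at quantifier depth two, and the hierarchy of levels is strict at quantifier depth three.
\item A proof with $l$ strong inferences may have an endsequent that needs $\Omega(l)$ levels.
\item Eliminating one ternary Skolem function can raise the number of levels needed from zero beyond every computable bound.
\end{itemize}

Two questions remain open. The cut-free proofs in Theorem~\ref{thm:upper} have exponential length, and we do not know whether a sequent of bounded quantifier depth with a cut-free proof of length $l$ can need more than $O(\log l)$ levels. We also do not know whether Theorem~\ref{thm:comp} holds with a unary Skolem function.

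\end{document}
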